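# The exact stability condition for iterative regularization of variational inequalities on approximately given sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the data errors may be in the iterative regularization method of Alber, Kartsatos and Litsyn. The problem is a solvable monotone variational inequality whose constraint set lies in the interior of the domain of the operator. For bounded operators in a uniformly convex Banach space, and under weaker conditions on the steps $\varepsilon_n$ and the regularization parameters $\alpha_n$ than the original ones, we characterize the bounded sequences of error levels that guarantee strong convergence to the solution of minimal norm. The errors must be $o(\alpha_n)$ in an averaged sense. The original theorem required the Hausdorff error of the set to be $o(\alpha_n^3\varepsilon_n^2)$. With backtracking and restarts, we also prove convergence for unbounded operators in every reflexive locally uniformly convex space. Here the sets need only converge in the sense of Mosco, with a rate imposed on them at the solution alone. If the norm is also Fréchet differentiable, a converse shows that Mosco convergence cannot be weakened.

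*Mathematics Subject Classification.* 47J06, 47J20, 47H05, 65K15.

*Key words and phrases.* Variational inequalities, monotone operators, iterative regularization, Hausdorff distance, Mosco convergence, stability.

## 1. Introduction and previous results

This paper concerns explicit iterations for monotone variational inequalities with inexact data. Such inequalities include constrained convex minimization, saddle point problems and monotone operator equations. We ask how inaccurate the data, and especially the constraint set, may be before the iteration stops converging.

Throughout, $B$ is a real reflexive Banach space of dimension at least two. Its norm is *locally uniformly convex*: the relations $\|x_k\|\to\|x\|$ and $\|x_k+x\|\to2\|x\|$ imply $x_k\to x$. Such a norm is strictly convex, and weak convergence together with convergence of norms implies strong convergence. Uniformly convex spaces belong to this class. Moreover, every reflexive space has an equivalent norm that is locally uniformly convex and Fréchet differentiable [12].

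The normalized duality mapping is
$$Jx=\{\xi\in B^*:\ \langle\xi,x\rangle=\|x\|^2=\|\xi\|_*^2\}.$$
Its inverse $J^*:B^*\to B$ is everywhere defined and single-valued. We use Alber's Lyapunov functional $V(\xi,z)=\frac12\|\xi\|_*^2-\langle\xi,z\rangle+\frac12\|z\|^2$, which satisfies
$$\tfrac12(\|\xi\|_*-\|z\|)^2\le V(\xi,z)\le\tfrac12(\|\xi\|_*+\|z\|)^2.\tag{1}$$
For a nonempty closed convex set $\Omega$, the metric projection is denoted by $P_\Omega$ and the normal cone at $z\in\Omega$ by $N_\Omega(z)$. We write $t_+=\max\{t,0\}$.

Let $A:B\to2^{B^*}$ be maximal monotone, let $f\in B^*$, and let $\Omega\subset\operatorname{int}D(A)$ be closed and convex. The problem is to find $z\in\Omega$ such that, for some $y\in Az$,
$$\langle y-f,x-z\rangle\ge0\qquad\forall x\in\Omega.\tag{2}$$
As in [2], a monotone operator that is not maximal is replaced by a maximal extension, and (2) is assumed to be solvable.

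We need two theorems of Rockafellar. A monotone operator is locally bounded at interior points of its domain [16]. In a reflexive space, the sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [17]. Thus
$$T=A-f+N_\Omega$$
is maximal monotone, and the solution set $T^{-1}0$ is closed and convex. Let $x^*$ be its element of minimal norm. We fix $y^*\in Ax^*$ with $p^*=f-y^*\in N_\Omega(x^*)$.

At step $n$ we are given a nonempty closed convex set $\Omega_n$, an element $f_n\in B^*$, and a mapping $A_n:\Omega_n\to2^{B^*}$ with nonempty values. The mapping $A_n$ need not be monotone. We assume that for all $x\in\Omega_n$ and $y\in A_nx$ there are $x'\in D(A)$ and $y'\in Ax'$ with
$$\|x-x'\|+\|y-y'\|_*\le h_n\zeta(\|x\|),\tag{3}$$
where $\zeta:[0,\infty)\to[0,\infty)$ is nondecreasing, and that
$$\|f_n-f\|_*\le\omega_n.\tag{4}$$
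The assumption of [2] gives (3) with $x'=x$. Allowing $x'\ne x$ lets the perturbation move the discontinuities of $A$.

We consider two kinds of approximation of $\Omega$. The first is a bound on the Hausdorff distance,
$$\mathcal H(\Omega_n,\Omega)\le\sigma_n.\tag{5}$$
The sequences $h_n,\omega_n,\sigma_n$ are always nonnegative and bounded. The second is *Mosco convergence* [15]: $\operatorname{dist}(z,\Omega_n)\to0$ for every $z\in\Omega$, and every weak limit of points $u_k\in\Omega_{n_k}$, $n_k\to\infty$, lies in $\Omega$. It follows from (5) if $\sigma_n\to0$. Unlike Hausdorff convergence, it allows finite-dimensional approximation of sets such as the unit ball of $\ell^2$.

For the *operator* method, in which a regularized inequality is solved exactly for each value of the parameter $\alpha$, stability is well understood. Alber and Notik [4] obtained convergence when $(h+\omega+\sigma)/\alpha\to0$. Mosco approximations were treated by Mosco [15] and by Alber, Butnariu and Ryazantseva [1].

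*Iterative* regularization, due to Bruck [8] and Bakushinskii [6], makes only one explicit step for each $\alpha$. Alber, Kartsatos and Litsyn [2] introduced perturbed sets into this method, but they needed far more accurate sets than the operator method does. Later, Alber and Nashed [3] and Ryazantseva [18] gave sufficient conditions for the stability of iterations based on generalized projections; see also the monograph [5]. For recent work on strongly convergent methods in Hilbert spaces, see [13]. We know of no earlier necessary and sufficient condition on the errors of the sets in iterative regularization, and of no earlier theorem for the process of [2] with Mosco approximations. Our detailed comparison is with [2], whose iteration we keep.

## 2. Main results

Let $\alpha_n,\varepsilon_n\in(0,1]$ and put $\lambda_n=\alpha_n\varepsilon_n$. Given $\xi_n\in B^*$, set
$$x_n=J^*\xi_n,\qquad \bar x_n=P_{\Omega_n}x_n,$$
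and choose $g_n\in A_n\bar x_n-f_n$ and $j_n\in J\bar x_n$. If $x_n\in\Omega_n$, put $\nu_n=0$. Otherwise choose $\nu_n$ such that
$$\nu_n\in N_{\Omega_n}(\bar x_n),\qquad\|\nu_n\|_*=1,\qquad\langle\nu_n,x_n-\bar x_n\rangle=\|x_n-\bar x_n\|.\tag{6}$$
Such a functional is obtained by separating $\Omega_n$ from the open ball with centre $x_n$ and radius $\|x_n-\bar x_n\|$. The iteration is
$$\xi_{n+1}=\xi_n-\varepsilon_nd_n,\qquad d_n=g_n+\alpha_nj_n+c_n\nu_n,\qquad c_n=\alpha_n(1+\|\bar x_n\|)+\|g_n\|_*.\tag{7}$$
In a smooth space $\nu_n=J(x_n-\bar x_n)/\|x_n-\bar x_n\|$, and (7) is the process (18)–(20) of [2]. The projection is printed there as $P_\Omega$; that literal reading is the special case $\Omega_n=\Omega$. A *run* is a sequence generated by (7) from some initial index $m$ and some $\xi_m$.

In [2] the space is uniformly convex and $A$ is bounded. The hypotheses there give a nondecreasing function $\varphi$ with
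$$\|y\|_*\le\varphi(\|x\|)\qquad\text{for all }n,\ x\in\Omega_n,\ y\in A_nx.\tag{8}$$
Let $\rho_{B^*}$ be the modulus of smoothness of $B^*$, let $\delta_B$ be the modulus of convexity of $B$, and put $g_B(t)=\delta_B(t)/t$. The main theorem of [2] states that $x_n\to x^*$ if the initial index is large enough, $\sigma_n$ is nonincreasing,
$$\alpha_n\to0,\qquad\sum\lambda_n=\infty,\qquad\rho_{B^*}(\varepsilon_n)=o(\lambda_n),\qquad h_n+\omega_n+\sigma_n+\varepsilon_n=o(\alpha_n),\tag{9}$$
and
$$g_B^{-1}\left(\sqrt{\sigma_n/\alpha_n}+|\alpha_{n+1}-\alpha_n|/\alpha_n\right)=o(\lambda_n).\tag{10}$$
Since $g_B(t)\le t/4$, condition (10) forces $\sigma_n=o(\alpha_n^3\varepsilon_n^2)$ and $|\alpha_{n+1}-\alpha_n|=o(\alpha_n\lambda_n)$.

Our results go beyond this theorem in three ways.

1. The restriction that (10) puts on the sets is removed. The error levels are subject to one condition, which is necessary as well as sufficient.
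2. Hausdorff approximation can be replaced by Mosco approximation.
3. With an adaptive step, neither uniform convexity of $B$ nor boundedness of $A$ is needed.

Condition (10) comes from comparing the solutions of consecutive regularized inequalities. We do not use these solutions. Instead we average the iterates over long intervals, following the idea of Bruck's ergodic theorem [9]. For the unperturbed continuous flow in a Hilbert space, Cominetti, Peypouquet and Sorin [11] had already shown that bounded variation of the regularization parameter can replace slow variation.

An *interval* will mean a finite set of consecutive integers. Given weights $\mu_n>0$, we call a sequence $e_n\ge0$ *$\mu$-negligible* if for every $\eta>0$ there is $n_\eta$ such that
$$\sum_{k\in I}e_k\le\eta\Big(1+\sum_{k\in I}\mu_k\Big)\qquad\text{for every interval }I\subset[n_\eta,\infty).\tag{11}$$
Sequences of order $o(\mu_n)$ and summable sequences have this property, and it is preserved by sums and positive multiples. A $\lambda$-negligible sequence is $\varepsilon$-negligible. Similar conditions describe the tolerable noise in stochastic approximation [20].

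The choice of an initial index can be avoided by the expanding truncations of Chen and Zhu [10]. In the process *with restarts* we begin with any number $K>0$. Whenever (7) gives $\|\xi_{n+1}\|_*>K$, we replace $\xi_{n+1}$ by $0$ and double $K$. The index $n$ is not reset.

**Theorem 1.** *Assume that*

1. *$B$ is uniformly convex;*
2. *$\alpha_n\to0$ and $\sum\lambda_n=\infty$;*
3. *the sequences $\rho_{B^*}(\varepsilon_n)$ and $(\alpha_{n+1}-\alpha_n)_+$ are $\lambda$-negligible.*

*Call the data admissible if they satisfy (3), (4), (5) and (8), with fixed $h_n,\omega_n,\sigma_n,\zeta,\varphi$. Consider the condition*
$$\varepsilon_n(h_n+\omega_n+\sigma_n)\quad\text{is }\lambda\text{-negligible}.\tag{12}$$

(a) *If (12) holds and the data are admissible, then:*

- *every bounded run converges strongly to $x^*$;*
- *for each $R$ there is $n_0$ such that, for every $m\ge n_0$, all runs starting at index $m$ with $\|x_m\|\le R$ converge strongly to $x^*$, uniformly over these runs and over all admissible data;*
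- *the process with restarts converges strongly to $x^*$ from every initial index and point.*

(b) *If (12) fails, there is a problem (2) in $B$, with $A=0$ and with constant $\zeta$ and $\varphi$, such that from every initial index and point some run with admissible data fails to converge to $x^*$. If $\varepsilon_n\sigma_n$ is not $\lambda$-negligible, it suffices to perturb the set alone. The same is true of the operator and of the right-hand side, with $h_n$ and $\omega_n$ in place of $\sigma_n$.*

Conditions (9) and (10) imply assumptions 2 and 3 and condition (12). Thus Theorem 1 contains the convergence statement of [2]. For nonincreasing $\alpha_n$ it shows that (10) can simply be deleted.

To treat Mosco approximations, we measure the error of the set at one point and in one direction. For $z\in\Omega$, $p\in N_\Omega(z)$ and $r>0$, put
$$\Delta_n(z,p,r)=h_n+\omega_n+\operatorname{dist}(z,\Omega_n)+\sup\{\langle p,x-z\rangle_+:\ x\in\Omega_n,\ \|x\|\le r\},\tag{13}$$
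where $\sup\emptyset=0$. Write $\Delta_n^*(r)=\Delta_n(x^*,p^*,r)$.

We also define an *adaptive process*. Fix a sequence with
$$1\ge a_0\ge a_1\ge\dots>0,\qquad a_n\to0,\qquad\sum a_n=\infty.\tag{14}$$
Start at $n=0$ from any $\xi_0$ and use (7) with restarts. Put $t_n=\sum_{k<n}\varepsilon_k$ and $\alpha_n=a_{\lfloor t_n\rfloor}$. Let $\varepsilon_n$ be the largest $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with
$$V(\xi_n-\varepsilon d_n,x_n)\le\varepsilon\alpha_n^2.\tag{15}$$
Such an $\varepsilon$ exists by Lemma 1 below. The test requires no further projections or values of $A_n$.

**Theorem 2.** *Let $\Omega_n\to\Omega$ in the sense of Mosco, and let (3) and (4) hold with $h_n,\omega_n\to0$.*

(a) *Suppose that assumptions 1–3 of Theorem 1 and (8) hold, and that $\varepsilon_n\Delta_n^*(r)$ is $\lambda$-negligible for every $r$. Then the conclusions of Theorem 1(a) hold for this sequence of sets.*

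(b) *Let $B$ be any reflexive locally uniformly convex space, and do not assume (8). If $\Delta_n^*(r)=o(a_n)$ for every $r$, then the adaptive process makes finitely many restarts, and both $x_n$ and $\bar x_n$ converge strongly to $x^*$. In particular, this holds under (5) if $h_n+\omega_n+\sigma_n=o(a_n)$.*

**Theorem 3.** *Let $B$ be reflexive, with a locally uniformly convex and Fréchet differentiable norm. For nonempty closed convex sets $\Omega$ and $\Omega_n$, the following are equivalent.*

(i) *$\Omega_n\to\Omega$ in the sense of Mosco.*

(ii) *For every subsequence of $\{\Omega_n\}$ and every solvable problem (2) on $\Omega$ with $D(A)=B$, there is a sequence (14) such that the adaptive process, using this subsequence and $A_n=A$, $f_n=f$, gives $x_n\to x^*$ and $\bar x_n\to x^*$.*

## 3. Auxiliary lemmas

We use two standard facts on moduli of smoothness [14, Section 1.e]. First, $\rho_{B^*}(t)\ge\sqrt{1+t^2}-1$, which is at least $t^2/4$ for $t\le1$. Second, there is an absolute constant $L$ such that $\rho_{B^*}(st)\le Ls^2\rho_{B^*}(t)$ for $s\ge1$ and $t>0$.

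**Lemma 1.** (i) *$V(\xi_k,x)\to0$ if and only if $J^*\xi_k\to x$. The mapping $J^*$ is norm continuous.*

(ii) *For $\varepsilon>0$, $\ V(\xi-\varepsilon d,J^*\xi)\le\varepsilon\|d\|_*\|J^*(\xi-\varepsilon d)-J^*\xi\|$.*

(iii) *If $\|\xi\|_*,\|d\|_*\le M$ and $0<\varepsilon\le1$, then $V(\xi-\varepsilon d,J^*\xi)\le2(1+L)M^2\rho_{B^*}(\varepsilon)$.*

*Proof.* These facts are known, and we include the short arguments.

(i) Put $x_k=J^*\xi_k$. The identity
$$V(\xi_k,x)=\tfrac12(\|x\|^2-\|x_k\|^2)+\langle\xi_k,x_k-x\rangle$$
shows that $x_k\to x$ implies $V(\xi_k,x)\to0$. Conversely, let $V(\xi_k,x)\to0$. By (1), $\|x_k\|\to\|x\|$, which settles the case $x=0$. It also follows that $\langle\xi_k,x\rangle\to\|x\|^2$. Hence
$$\|x_k\|\,\|x_k+x\|\ge\langle\xi_k,x_k+x\rangle\to2\|x\|^2,$$
and local uniform convexity gives $x_k\to x$. Finally, $\xi_k\to\xi$ implies $V(\xi_k,J^*\xi)\to0$, so $J^*$ is continuous.

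(ii) Use $V\ge0$ and the identity $V(\xi',J^*\xi)+V(\xi,J^*\xi')=\langle\xi'-\xi,J^*\xi'-J^*\xi\rangle$.

(iii) Put $x=J^*\xi$, $b=\|\xi\|_*$ and $\eta=-\varepsilon d$. We have $-\langle\eta,x\rangle\le b(\|\xi-\eta\|_*-b)$. Therefore, for $b>0$,
$$\begin{aligned}V(\xi+\eta,x)&=\tfrac12(\|\xi+\eta\|_*-b)^2+b(\|\xi+\eta\|_*-b)-\langle\eta,x\rangle\\&\le\tfrac12M^2\varepsilon^2+2b^2\rho_{B^*}(M\varepsilon/b).\end{aligned}$$
For $b=0$ the last term is absent. Now apply the two facts above. □

From now on $C$ denotes a constant that may change from line to line. It may depend on the exact problem, on the points and radii that have been fixed, on $\zeta$ and $\varphi$, and on upper bounds for the error levels. It does not depend on $n$ or on the particular perturbed data.

The next lemma uses the quasi-boundedness argument for monotone operators; compare [7, 16].

**Lemma 2.** *Let $z\in\Omega$, $y\in Az$ and $r>0$. There are $C,\tau>0$ such that*
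$$\langle y-f-g,x-z\rangle+t\|g\|_*\le C(t+h_n+\omega_n)\tag{16}$$
*whenever $x\in\Omega_n$, $\|x\|\le r$, $g\in A_nx-f_n$, $t\ge0$ and $t+h_n\le\tau$. If (8) holds, one may take $\tau=\infty$.*

*Proof.* Let $(x',y')$ correspond to $(x,g+f_n)$ as in (3). Put
$$\hat h=h_n\zeta(r),\qquad M=\langle y'-y,x'-z\rangle\ge0.$$
By (3) and (4),
$$\langle y-f-g,x-z\rangle\le-M+\hat h\|y'-y\|_*+(\hat h+\omega_n)(r+\|z\|),$$
$$\|g\|_*\le\|y'-y\|_*+\|y-f\|_*+\hat h+\omega_n.$$
So the left side of (16) is at most
$$(t+\hat h)\|y'-y\|_*-M+C(t+h_n+\omega_n).$$
Under (8) we have $\|y'-y\|_*\le C$, and (16) follows for all $t\ge0$.

In general, choose $\varrho>0$ such that $A$ is defined and bounded on the closed ball with centre $z$ and radius $\varrho$. For $\|v\|\le\varrho$ and $y''\in A(z+v)$, monotonicity gives $\langle y'-y'',x'-z-v\rangle\ge0$. Hence
$$\langle y'-y,v\rangle\le M+\langle y-y'',x'-z-v\rangle\le M+C.$$
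Thus $\varrho\|y'-y\|_*\le M+C$. Take $\tau=\varrho/(1+\zeta(r))$. Then $t+\hat h\le\varrho$, and so $(t+\hat h)\|y'-y\|_*-M\le C(t+\hat h)/\varrho$. □

For a step of (7), put
$$G_n(z)=\langle j_n,\bar x_n-z\rangle+\|x_n-\bar x_n\|,\qquad D_n=V(\xi_n-\varepsilon_nd_n,x_n),\qquad V_n=V(\xi_n,x^*).$$

**Lemma 3.** *For every $z\in B$, a step of (7) satisfies*
$$V(\xi_{n+1},z)\le V(\xi_n,z)-\varepsilon_n\langle g_n,\bar x_n-z\rangle-\lambda_nG_n(z)+\varepsilon_nc_n\operatorname{dist}(z,\Omega_n)+D_n.\tag{17}$$
*Let $z,y,r,\tau$ be as in Lemma 2, let $p\in N_\Omega(z)$, and put $w=y-f+p$. If $\|\bar x_n\|\le r$ and $h_n+\operatorname{dist}(z,\Omega_n)\le\tau$, then*
$$V(\xi_{n+1},z)\le V(\xi_n,z)-\varepsilon_n\langle w,\bar x_n-z\rangle-\lambda_nG_n(z)+C\varepsilon_n\Delta_n(z,p,r)+D_n.\tag{18}$$

*Proof.* Expanding $V$ gives
$$V(\xi_{n+1},z)=V(\xi_n,z)-\varepsilon_n\langle d_n,x_n-z\rangle+D_n.$$
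As in [2], the choice of $c_n$ yields
$$\langle d_n,x_n-\bar x_n\rangle\ge(c_n-\|g_n\|_*-\alpha_n\|\bar x_n\|)\|x_n-\bar x_n\|=\alpha_n\|x_n-\bar x_n\|.$$
By (6), $\langle\nu_n,\bar x_n-z\rangle\ge-\operatorname{dist}(z,\Omega_n)$. Hence
$$\langle d_n,\bar x_n-z\rangle\ge\langle g_n+\alpha_nj_n,\bar x_n-z\rangle-c_n\operatorname{dist}(z,\Omega_n).$$
Adding these two estimates proves (17).

Now put $t=\operatorname{dist}(z,\Omega_n)$. Since $c_n\le1+r+\|g_n\|_*$, Lemma 2 gives
$$-\langle g_n,\bar x_n-z\rangle+c_nt\le-\langle w,\bar x_n-z\rangle+\langle p,\bar x_n-z\rangle+C(t+h_n+\omega_n).$$
This proves (18). □

**Lemma 4.** *For every $R\ge0$ there is $R'$, depending only on $R$ and $\|x^*\|$, with the following property. Let a finite or infinite run start with $\|x_m\|\le R$. Suppose that*
$$V_{n+1}\le V_n-\lambda_nG_n(x^*)+e_n\qquad\text{whenever }\|x_n\|\le R',\tag{19}$$
*where $\sum_Ie_k\le1+2\sum_I\lambda_k$ for every interval $I$ of steps of the run. Then all points of the run satisfy $\|x_n\|\le R'$.*

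*Proof.* Put $b=\|x^*\|$ and $K_0=b+(1+b)^2/4$. By (1),
$$G_n(x^*)\ge\|\bar x_n\|^2-(1+b)\|\bar x_n\|+\|x_n\|\ge\sqrt{2V_n}-K_0.$$
Let
$$W=\tfrac12\big(\max\{R+b,K_0+2\}\big)^2,\qquad R'=b+\sqrt{2(W+K_0+3)}.$$
Then $V_m\le W$, and $V_k\le W+K_0+3$ implies $\|x_k\|\le R'$.

Suppose that $V_k\le W+K_0+3$ for $m\le k\le n$. Let $i\le n$ be the last index with $V_i\le W$. We have $G_i(x^*)\ge-K_0$, and $G_k(x^*)\ge2$ for $i<k\le n$. Summing (19) from $i$ to $n$ gives
$$V_{n+1}\le W+K_0\lambda_i+1+2\lambda_i\le W+K_0+3.$$
The lemma follows by induction. □

The last lemma replaces the comparison with regularized solutions. Its point is that the errors must be small relative to $\lambda_n$ only at the single point $(x^*,0)$ of the graph of $T$.

**Lemma 5.** *Let $\alpha_n\to0$, let $\sum\lambda_n=\infty$, and let $(\alpha_{n+1}-\alpha_n)_+$ be $\lambda$-negligible. Consider a family of runs with these parameters and a common initial index, in which $x_n$ and $\bar x_n$ are uniformly bounded. Suppose that for every $(z,w)$ in the graph of $T$ there is an $\varepsilon$-negligible sequence $e_n(z,w)$ such that*
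$$V(\xi_{n+1},z)\le V(\xi_n,z)-\varepsilon_n\langle w,\bar x_n-z\rangle-\lambda_nG_n(z)+e_n(z,w)\tag{20}$$
*from some index on, the sequence and the index being common to the family. If $e_n(x^*,0)$ is $\lambda$-negligible, then $x_n\to x^*$ uniformly over the family.*

*Proof.* Put
$$b_n=\tfrac12\|x^*\|^2-\tfrac12\|\bar x_n\|^2,\qquad Q_n=V(j_n,x^*)+\|x_n-\bar x_n\|\ge0.$$
Then $G_n(x^*)=Q_n-b_n$. With $e_n=e_n(x^*,0)$, inequality (20) becomes
$$V_{n+1}\le V_n-\lambda_nQ_n+\lambda_nb_n+e_n.\tag{21}$$

*Step 1: sums with weights $\varepsilon_k$.* We claim that for every $\eta>0$ there is $M>0$ such that, in every run,
$$\sum_{k\in I}\varepsilon_k(b_k-\eta)\le M\qquad\text{for all intervals }I\subset[M,\infty).\tag{22}$$
Otherwise, for each $i$ there are a run and an interval $I_i\subset[i,\infty)$ on which the sum exceeds $i$. Since $b_k\le\frac12\|x^*\|^2$, the numbers $E_i=\sum_{I_i}\varepsilon_k$ tend to infinity. By convexity, the averages $u_i=E_i^{-1}\sum_{I_i}\varepsilon_k\bar x_k$ satisfy
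$$\tfrac12\|u_i\|^2\le\tfrac12\|x^*\|^2-\eta.$$

Fix $(z,w)$ in the graph of $T$ and sum (20) over $I_i$. Both $V(\xi_k,z)$ and $G_k(z)$ are uniformly bounded. Hence, for large $i$,
$$\langle w,u_i-z\rangle\le\frac C{E_i}+C\sup_{k\ge i}\alpha_k+\frac1{E_i}\sum_{k\in I_i}e_k(z,w),$$
and the right side tends to zero. Let $u$ be the weak limit of a subsequence of $\{u_i\}$. Then $\langle w,z-u\rangle\ge0$ on the whole graph of $T$, so $0\in Tu$ by maximality. But $\|u\|<\|x^*\|$, which is impossible. This proves (22).

*Step 2: sums with weights $\lambda_k$.* Let $I\subset[M,\infty)$ be an interval with first element $i$. For $s>0$, let $q(s)$ be the number of maximal intervals in $I_s=\{k\in I:\alpha_k>s\}$. Each of them begins either at $i$, in which case $s<\alpha_i$, or at an index $k+1$ with $k\in I$ and $\alpha_k\le s<\alpha_{k+1}$. Applying (22) to each of them, we obtain
$$\begin{aligned}\sum_{k\in I}\lambda_k(b_k-\eta)&=\int_0^\infty\sum_{k\in I_s}\varepsilon_k(b_k-\eta)\,ds\le M\int_0^\infty q(s)\,ds\\&\le M\Big(\alpha_i+\sum_{k\in I}(\alpha_{k+1}-\alpha_k)_+\Big).\end{aligned}$$
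For large $i$ the last expression is at most $\eta(1+\sum_I\lambda_k)$, and so is $\sum_Ie_k$. Take $\eta=\theta/3$. It follows that for every $\theta>0$ there is $n_1$, common to all runs, such that (21) holds for $n\ge n_1$ and
$$\sum_{k\in I}(\lambda_kb_k+e_k)\le\theta\Big(1+\sum_{k\in I}\lambda_k\Big)\qquad\text{for all intervals }I\subset[n_1,\infty).\tag{23}$$

*Step 3: convergence.* Fix $\gamma>0$. There is $\kappa>0$ such that $V_n\ge\gamma$ implies $Q_n\ge\kappa$ in every run. Indeed, suppose that $Q_n\to0$ along some sequence of runs and indices. By Lemma 1(i), $\bar x_n=J^*j_n\to x^*$ along this sequence. Then $x_n\to x^*$, and the same lemma gives $V_n\to0$.

Take $\theta=\min\{\gamma,\kappa/2\}$ and the corresponding $n_1$. By (21) and (23),
$$V_{n+1}\le V_i+\theta+\sum_{k=i}^n\lambda_k(\theta-Q_k),\qquad n_1\le i\le n.\tag{24}$$
Let $\bar V$ bound all the $V_k$, and choose $n_2$ with $\frac\kappa2\sum_{k=n_1}^{n_2}\lambda_k>\bar V+\theta$. Every run has an index $i\in[n_1,n_2]$ with $V_i<\gamma$, since otherwise (24) would give $V_{n_2+1}<0$.

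For $n\ge n_2$, apply (24) with the last $i\le n$ for which $V_i<\gamma$. The terms with $k>i$ are nonpositive, so $V_{n+1}\le\gamma+2\theta\le3\gamma$. Thus $V_n\to0$ uniformly over the family. By Lemma 1(i), $x_n\to x^*$ uniformly. □

## 4. Proof of Theorem 1

*Sufficiency.* For $p\in N_\Omega(z)$ and any $x$ we have $\langle p,x-z\rangle\le\|p\|_*\operatorname{dist}(x,\Omega)$. Hence (5) gives
$$\Delta_n(z,p,r)\le(1+\|p\|_*)(h_n+\omega_n+\sigma_n).\tag{25}$$
Let $r_0$ be an upper bound for $\operatorname{dist}(0,\Omega_n)$; here we may take $r_0=\|x^*\|+\sup\sigma_n$. By the definition of the projection,
$$\|\bar x_n\|\le2\|x_n\|+r_0.\tag{26}$$

Fix any $R'$ and put $r=2R'+r_0$. At steps with $\|x_n\|\le R'$, conditions (4) and (8) give $\|d_n\|_*\le C$. Then $D_n\le C\rho_{B^*}(\varepsilon_n)$ by Lemma 1(iii). Lemma 3, with $\tau=\infty$, shows that these steps satisfy (20) with
$$e_n(z,w)=C(z,w,R')\big[\varepsilon_n(h_n+\omega_n+\sigma_n)+\rho_{B^*}(\varepsilon_n)\big].\tag{27}$$
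This sequence is $\lambda$-negligible and is the same for all admissible data. By Lemma 5, every bounded run converges to $x^*$.

Next, given $R$, take $R'$ from Lemma 4. Let $n_0$ be the index supplied by (11) for $e_n(x^*,0)$, the weights $\lambda_n$ and $\eta=1$. By Lemma 4, all runs starting at $m\ge n_0$ with $\|x_m\|\le R$ stay in the ball of radius $R'$. Lemma 5, applied to the family of all such runs with a given $m$, yields uniform convergence.

Finally, take $R'$ and $n_0$ for $R=0$. If there were infinitely many restarts, one of them would set $\xi_m=0$ with $m\ge n_0$ and $K>R'$. By Lemma 4 no further restart could occur, a contradiction. So the process with restarts eventually coincides with a bounded run, and it converges to $x^*$.

*Necessity.* Choose unit vectors $v_1,v_2\in B$ and unit functionals $\psi_1,\psi_2\in B^*$ that are biorthogonal. They are obtained from an Auerbach basis of a two-dimensional subspace and the Hahn–Banach theorem. In all three examples below $A=0$, $x^*=0$, $\zeta\equiv1$ and $\varphi\equiv\sup h_n$.

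We use the following observation. Suppose that $x_n\to0$ and that numbers $\beta_n\ge0$ satisfy
$$\beta_n\le\langle\xi_{n+1}-\xi_n,v_2\rangle+2\lambda_n\|x_n\|\qquad\text{for large }n.\tag{28}$$
Then $\beta_n$ is $\lambda$-negligible. Indeed, the first term telescopes over any interval, and $\|\xi_n\|_*=\|x_n\|\to0$.

If (12) fails, at least one of $\varepsilon_n\omega_n$, $\varepsilon_nh_n$, $\varepsilon_n\sigma_n$ is not $\lambda$-negligible. We treat the three cases in turn.

*The right-hand side.* Take $\Omega_n=\Omega=B$, $A_n=0$, $f=0$ and $f_n=\omega_n\psi_2$. Then $\xi_{n+1}-\xi_n=\varepsilon_n\omega_n\psi_2-\lambda_nj_n$, so (28) holds with $\beta_n=\varepsilon_n\omega_n$. If this sequence is not $\lambda$-negligible, no run converges to $0$.

*The operator.* Take $\Omega_n=\Omega=B$, $f_n=f=0$ and $A_nx=-h_n\psi_2$. The same computation applies with $\beta_n=\varepsilon_nh_n$.

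*The set.* Take $A_n=0$, $f_n=f=\psi_1$ and
$$\Omega=\{x:\ \langle\psi_1,x\rangle=0,\ |\langle\psi_2,x\rangle|\le1\}.$$
Every point of $\Omega$ solves (2), so $x^*=0$. Put $s_n=\sigma_n/(4+4\sup_k\sigma_k)\le\frac14$. We construct the sets along the run. Given $x_n$, choose $\theta_n\in\{-1,1\}$ with $\theta_n\langle\psi_1,x_n\rangle\le0$, and put
$$\ell_n=\theta_n\psi_1+s_n\psi_2,\qquad H_n=\{x:\langle\ell_n,x\rangle=s_n\},\qquad\Omega_n=\{x\in H_n:|\langle\psi_2,x\rangle|\le1\}.$$
The mapping $x\mapsto x+\theta_ns_n(1-\langle\psi_2,x\rangle)v_1$ takes $\Omega$ onto $\Omega_n$ and moves each point by at most $2s_n\le\sigma_n$. So the data are admissible.

Suppose that $x_n\to0$, and let $n$ be so large that $\|x_n\|\le\frac14$ and $\alpha_n\le\frac3{10}$. Since $\theta_ns_nv_1\in H_n$, the projection of $x_n$ onto $H_n$ has norm at most $2\|x_n\|+s_n\le\frac34$. This projection is therefore $\bar x_n$, and $\Omega_n$ coincides with $H_n$ near it. Consequently $\nu_n$ is a multiple of $\ell_n$.

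If $s_n=0$, then $\langle\nu_n,v_2\rangle=0$. If $s_n>0$, then $\langle\ell_n,x_n\rangle\le s_n/4<s_n$, and (6) gives $\nu_n=-\ell_n/\|\ell_n\|_*$. As $\|\ell_n\|_*\le\frac54$, in both cases $-\langle\nu_n,v_2\rangle\ge\frac45s_n$. Moreover, $g_n=-\psi_1$ and $c_n\ge1$. Therefore
$$\langle\xi_{n+1}-\xi_n,v_2\rangle\ge\tfrac45\varepsilon_ns_n-\lambda_n(2\|x_n\|+s_n)\ge\tfrac12\varepsilon_ns_n-2\lambda_n\|x_n\|.$$
This is (28) with $\beta_n=\frac12\varepsilon_ns_n$. So the run can converge to $0$ only if $\varepsilon_n\sigma_n$ is $\lambda$-negligible. □

## 5. Proofs of Theorems 2 and 3

Suppose that $\Omega_n\to\Omega$ in the sense of Mosco and that $h_n,\omega_n\to0$. Then $\operatorname{dist}(0,\Omega_n)$ is bounded, so (26) holds. Furthermore,
$$\Delta_n(z,p,r)\to0\qquad\text{for all }z\in\Omega,\ p\in N_\Omega(z),\ r>0.\tag{29}$$
Otherwise there would be a bounded sequence $u_k\in\Omega_{n_k}$ with $\langle p,u_k-z\rangle\ge\eta>0$. The weak limit of a subsequence would lie in $\Omega$, contradicting $p\in N_\Omega(z)$.

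*Proof of Theorem 2(a).* For each $(z,w)$ in the graph of $T$, fix a decomposition $w=y-f+p$ with $y\in Az$ and $p\in N_\Omega(z)$. For $(x^*,0)$ use $y^*$ and $p^*$. In the proof of Theorem 1(a), replace (27) by
$$e_n(z,w)=C(z,w,R')\big[\varepsilon_n\Delta_n(z,p,r)+\rho_{B^*}(\varepsilon_n)\big].$$
This sequence is $\varepsilon$-negligible by (29) and assumption 3. At $(x^*,0)$ it is $\lambda$-negligible by hypothesis. Lemmas 4 and 5 require nothing more, so the rest of that proof is unchanged. □

*Proof of Theorem 2(b).* By Lemma 1(i) and (ii), inequality (15) holds for all small $\varepsilon$, so the process is well defined. The sequence $\alpha_n$ is nonincreasing. Since $t_n\le n$, and by (15),
$$\alpha_n\ge a_n,\qquad D_n\le\alpha_n\lambda_n.\tag{30}$$

*Step 1: boundedness.* Take $R'$ from Lemma 4 for $R=0$, and put $r=2R'+r_0$. Apply Lemma 3 with $x^*,y^*,p^*$. For all $n$ beyond some $n_0$ we have $h_n+\operatorname{dist}(x^*,\Omega_n)\le\tau$ and $C\Delta_n^*(r)\le a_n$. By (18) and (30), condition (19) then holds with $e_n=2\lambda_n$. As in the proof of Theorem 1, there are only finitely many restarts. Hence $x_n$ and $\bar x_n$ are bounded. From now on $r$ denotes a bound for all $\|\bar x_n\|$, and we consider only indices after the last restart.

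*Step 2: if $\{d_n\}$ is bounded, then $t_n\to\infty$.* Suppose instead that $\sum\varepsilon_n<\infty$. Then $\xi_n$ converges in norm, and $\alpha_n$ is bounded away from zero. For large $n$ we have $\varepsilon_n<1$, so the step $2\varepsilon_n$ failed the test (15). By Lemma 1(ii),
$$\alpha_n^2<\|d_n\|_*\,\|J^*(\xi_n-2\varepsilon_nd_n)-J^*\xi_n\|.$$
The right side tends to zero by the continuity of $J^*$ at $\lim\xi_n$. This is a contradiction.

*Step 3: $t_n\to\infty$ in all cases.* Suppose that $\sum\varepsilon_n<\infty$. We show that $\{d_n\}$ is bounded, contrary to Step 2. Use Lemma 2 at $x^*$, with a finite $\tau$ and $t=\tau/2$. For large $n$ it gives
$$\langle g_n,\bar x_n-x^*\rangle\ge\tfrac\tau2\|g_n\|_*-C.$$
Also $\operatorname{dist}(x^*,\Omega_n)\le\tau/4$ for large $n$. Thus (17) and (30) yield
$$V_{n+1}\le V_n-\tfrac\tau4\varepsilon_n\|g_n\|_*+C\varepsilon_n.$$
It follows that $\sum\varepsilon_n\|g_n\|_*<\infty$. Since $\|d_n\|_*\le2\|g_n\|_*+1+2r$, the sequence $\xi_n$ converges in norm. Hence $x_n$ converges to some $x$.

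Put $z=P_\Omega x$. We check that $\bar x_n\to z$, a known property of Mosco convergence [19]. We have
$$\|x-\bar x_n\|\le2\|x-x_n\|+\|x-z\|+\operatorname{dist}(z,\Omega_n).$$
So the weak limit of any subsequence of $\bar x_n$ is a point of $\Omega$ at distance at most $\|x-z\|$ from $x$, and it must be $z$. Thus $x-\bar x_n$ converges weakly to $x-z$ and the norms converge, which gives $\bar x_n\to z$.

Now (3), the relation $h_n\to0$ and the local boundedness of $A$ at $z$ show that $\{g_n\}$ is bounded. Hence so is $\{d_n\}$, as claimed.

*Step 4: convergence.* Since $t_n\to\infty$, we have $\alpha_n\to0$ and
$$\sum_{n\ge0}\lambda_n\ge\int_0^\infty a_{\lfloor t\rfloor}\,dt=\infty.$$
Use the decompositions fixed in part (a). By (18), (29) and (30), inequality (20) holds for large $n$ with
$$e_n(z,w)=C\varepsilon_n\Delta_n(z,p,r)+\alpha_n\lambda_n=o(\varepsilon_n).$$
Moreover, $e_n(x^*,0)=o(\lambda_n)$, because $\Delta_n^*(r)=o(a_n)$ and $a_n\le\alpha_n$. Lemma 5, applied to this single run, gives $x_n\to x^*$. Then also
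$$\|x_n-\bar x_n\|\le\|x_n-x^*\|+\operatorname{dist}(x^*,\Omega_n)\to0.$$
The last assertion of the theorem follows from (25). □

*Proof of Theorem 3.* Assume (i). Mosco convergence passes to subsequences, so (29) holds for the chosen subsequence, with $h_n=\omega_n=0$. Put
$$\beta_n=\sum_{r=1}^\infty2^{-r}\min\{1,\Delta_n^*(r)\},\qquad a_n=\max\Big\{\frac1{n+1},\ \sup_{k\ge n}\sqrt{\beta_k}\Big\}.$$
Then $\beta_n\to0$ and (14) holds. For each integer $r$ and large $n$ we have $\Delta_n^*(r)\le2^ra_n^2$. Since $\Delta_n^*(r)$ is nondecreasing in $r$, Theorem 2(b) gives (ii).

Assume (ii), and let $z\in\Omega$. The mapping $J$ is maximal monotone and strictly monotone, so $z$ is the only solution of (2) with $A=J$ and $f=Jz$. Therefore $\operatorname{dist}(z,\Omega_n)\le\|z-\bar x_n\|\to0$.

It remains to exclude a subsequence, again denoted by $\Omega_n$, with points $u_n\in\Omega_n$ converging weakly to some $u\notin\Omega$. Put
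$$v=\frac{u-P_\Omega u}{\|u-P_\Omega u\|},\qquad A=0,\qquad f=Jv.$$
The solutions of (2) are the maximizers of $f$ on $\Omega$, and $P_\Omega u$ is one of them. Hence
$$\langle f,u-x^*\rangle=\|u-P_\Omega u\|>0.$$

Consider the process given by (ii) for this problem and this subsequence. The sequences $\xi_n$ and $\bar x_n$ are bounded and $g_n=-f$, so $d_n$ is bounded. Thus there are finitely many restarts. The argument of Step 2 above gives $\sum\varepsilon_n=\infty$, and hence $\alpha_n\to0$. Since $c_n=1+O(\alpha_n)$, for large $n$ we have
$$\langle\xi_{n+1}-\xi_n,v\rangle=\varepsilon_n\big(1-\langle\nu_n,v\rangle+O(\alpha_n)\big).$$
As $\xi_n$ is bounded, $\langle\nu_n,v\rangle\to1$ along a subsequence.

By Šmulian's criterion [12], if the norm is Fréchet differentiable at a unit vector $v$, then functionals of norm at most one whose values at $v$ tend to $1$ converge in norm to $Jv$. So $\nu_n\to f$ along this subsequence. Now (6) gives
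$$0\ge\langle\nu_n,u_n-\bar x_n\rangle\to\langle f,u-x^*\rangle>0,$$
a contradiction. □

**Remark 1.** Let $B=L^q(0,1)$ with $2\le q<\infty$, and let $h_n=\omega_n=0$. Take $\alpha_n=n^{-a}$, $\varepsilon_n=n^{-b}$ and $\sigma_n=n^{-c}$, where $0<(q-1)a<b$, $a+b\le1$ and $c\ge0$. Condition (10) requires
$$c>a+2(q-1)(a+b)\qquad\text{and}\qquad(q-1)(a+b)<1.$$
By Theorem 1, the exact requirement is $c>a$ for every such $q$. In general the errors need not even tend to zero. Condition (12) allows $\sigma_n=1$ on any infinite set of indices over which $\sum\varepsilon_n$ converges.

**Remark 2.** For inner approximations $\Omega_n\subset\Omega$, such as Galerkin approximations, $\Delta_n^*(r)=h_n+\omega_n+\operatorname{dist}(x^*,\Omega_n)$. Theorem 2 then asks for a rate of approximation of the single point $x^*$, even if $\mathcal H(\Omega_n,\Omega)=\infty$ for all $n$. If instead $\Omega_n\supset\Omega$ and $f\in Ax^*$, we may take $p^*=0$. In that case the sets may converge arbitrarily slowly.

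**Remark 3.** The uniformity in Theorem 1(a) gives a stopping rule when only one set of data is available. Let assumptions 1–3 hold, and let all three errors of these data be at most $\delta>0$. Suppose that they and the exact data satisfy (8), with $\zeta$ and $\varphi$ independent of $\delta$. Take $h_n=\omega_n=\sigma_n=\alpha_n^2$, fix $m\ge n_0$ and $\|x_m\|\le R$, and stop at the first index $n(\delta)\ge m$ with $\alpha_{n(\delta)}^2<\delta$. Continued with the exact data, the computed sequence is a run with admissible data. Since $n(\delta)\to\infty$ as $\delta\to0$, we obtain $x_{n(\delta)}\to x^*$.
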